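# A Short Analysis of Canonical Sliding-Midpoint kd-Trees for Data on a Flat

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kd-tree answers a nearest neighbor query in $\mathbf{R}^d$ by inspecting the leaf cells that intersect a ball around the query point. Suppose that the data points are drawn independently, with bounded density, from a convex region of a $k$-dimensional flat in general position, at a scale where a unit ball holds about one point. Maneewongvatana and Mount showed that, under the canonical sliding-midpoint splitting method, a unit ball centered on the flat intersects $O(d^{k+2})$ leaf cells in expectation.

We give a short proof of this theorem, which also improves the bound to $O(d^{k+1})$. The proof counts data points instead of cuts, and rests on one elementary lemma about arbitrary point sets. The same bound holds for the true nearest neighbor ball of any fixed query point in the sampling region. For fixed $k$, a suitable choice of flat, unit ball and root cell shows that the exponent $k+1$ cannot be lowered.

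**Keywords:** Nearest neighbor searching, kd-trees, sliding-midpoint splitting, expected-case analysis, hyperplane arrangements.

## 1 Introduction

The nearest neighbor problem asks for a data structure that stores a set $S$ of $n$ *data points* in $\mathbf{R}^d$ and quickly finds the one closest to a given *query point* $q$. The kd-tree is one of the oldest solutions. The cost of a search depends on the number of leaf cells that intersect the *nearest neighbor ball*, the smallest ball around $q$ containing a data point. In general this number can be exponential in $d$.

Data sets often have far fewer degrees of freedom than coordinates, and one would like the tree to profit from this. Maneewongvatana and Mount [MM01] studied data sampled with bounded density from a $k$-dimensional affine subspace (a *$k$-flat*) in general position. They scale space so that a unit ball models the nearest neighbor ball. Their main theorem says that if the tree is built by the *canonical sliding-midpoint* method, then a unit ball centered on the flat intersects $O(d^{k+2})$ leaf cells in expectation.

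Their proof sorts the cuts that meet the ball into three types and bounds each type by a separate argument. For the hardest type it extracts a subtree, inserts its cuts in rounds according to a canonical ordering, and solves a recurrence relating three kinds of cells.

Our purpose is to give a simpler proof. Each leaf stores a data point, so we count these points. Few of them are close to the query point, because the density is bounded. To count the others, we draw at most $8d$ grid hyperplanes near the ball. We show that if some of the distant points lie in a common region of this arrangement, then the tree can separate them only one at a time, and each separation uses up one of the hyperplanes. Hence each region contributes $O(d)$ leaves, and a $k$-flat meets only $O(d^k)$ regions. No classification of cuts, ordering of hyperplanes or recurrence is needed.

Under the hypotheses of [MM01], this gives the stronger bound $O(d^{k+1})$. It holds in every Minkowski metric, with a constant that depends only on the ratio of the density bounds. We add two complements, on which the main proof does not depend. First, the passage from the unit ball to the nearest neighbor ball, which [MM01] treats as an approximation, can be made rigorous for query points in the sampling region. Second, for fixed $k$, the unit-ball bound is attained by a suitable flat, ball and root cell.

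Section 2 reviews earlier work, and Section 3 defines the tree. Section 4 proves the upper bound, and Section 5 gives the matching example.

## 2 Prior Work

The kd-tree is due to Bentley [Ben75]. Friedman, Bentley and Finkel [FBF77] analyzed its expected search time for full-dimensional data, and Bazzani and Dasgupta [BD26] have recently given nonasymptotic bounds for median splits on such data. Sliding was introduced in the ANN library of Mount and Arya [MA97]. Maneewongvatana and Mount [MM99] proved a packing property for the resulting tree, and Arya and Fu [AF03] analyzed it for approximate searching with uniformly distributed queries.

Adaptation to more general notions of intrinsic dimension was shown by Dasgupta and Freund [DF08] for random projection trees, and by Vempala [Vem12] for kd-trees on randomly rotated data. Those results rely on random directions and do not cover the tree considered here.

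The closest work is [MM01], and we know of no other proof of its main theorem. We use none of its lemmas, but we take three ideas from it: a volume bound for the points near the query, an arrangement of $O(d)$ canonical hyperplanes within the flat, and the observation that a slide leaves only a leaf behind and so cannot be repeated often. Our contribution is Lemma 4.1, which bounds the leaves region by region and replaces the analysis of both the "first cuts" and the "sliding cuts" of that paper. We do not revisit its separate, sharper bound for axis-aligned flats.

## 3 Background

Distances are measured in any Minkowski metric $L_m$, $1 \le m \le \infty$, so that
$$\|x\|_\infty \;\le\; \|x\| \;\le\; d\,\|x\|_\infty .$$
We write $B(q,r)$ for the closed ball with center $q$ and radius $r$.

Each node of a kd-tree has a *cell*, which is a closed axis-parallel box, and holds some data points lying in that cell. The root holds all of $S$, and its cell is any hypercube containing $S$. A node holding one point is a leaf. At any other node, an axis-orthogonal *splitting hyperplane* divides the cell and the points between two children. Points on the hyperplane may go to either child.

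A *midpoint box* is a box obtained from the root cell by repeatedly bisecting the longest side and keeping one half, with ties going to the lowest coordinate index. The *enclosure* of a cell is a smallest midpoint box containing it. The splitting method of [MM01] is as follows.

**Canonical sliding-midpoint:** The *initial hyperplane* of a node bisects the longest side of the enclosure of its cell. If it divides the node's points into two nonempty sets, it is the splitting hyperplane. Otherwise it *slides* toward the points and stops at the first one it touches. That point alone goes to the child behind the moving hyperplane, which is therefore a leaf. The other points go to the child ahead.

The initial hyperplane always meets the cell, since otherwise one half of the enclosure would contain the cell.

The only outside result we need is the classical count for arrangements [Ede87]: $h$ hyperplanes divide $\mathbf{R}^k$ into at most
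$$f_k(h) \;=\; \sum_{j=0}^{k} \binom{h}{j}$$
open regions, with equality when the hyperplanes are in general position.

## 4 Points Clustered on Flats in General Position

We use the model of [MM01]. Let $F$ be a $k$-flat, $1 \le k \le d$, in *general position*, by which we mean only that no coordinate is constant on $F$. The $n$ data points are drawn independently from a compact convex *sampling region* $K \subset F$. With probability 1, no two of them agree in any coordinate.

The *bounded density assumption* is that the probability density on $K$ lies between $c_1>0$ and $c_2$. The ratio $\rho = c_2/c_1$ is treated as a constant. Let $V$ be the $k$-dimensional volume of $F \cap B(q,1)$ for $q \in F$. Space is scaled so that the lower density bound amounts to one expected data point per unit ball, that is, $nc_1V = 1$. Our bounds are uniform in $n$ and $K$, so they also hold in the limit of large sampling regions taken in [MM01].

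The difficulty is that cells can be very long, so a leaf may reach the ball although its data point is far away. We need a few definitions to count such leaves. Fix a unit ball $B = B(q,1)$, and translate the axes so that the root cell is $[0,W]^d$. Let $s$ be the unique number in $(1/2,1]$ of the form $2^aW$ with $a$ an integer.

- A *grid plane* is a hyperplane $x_i = js$ with $j$ an integer.
- A *wall* is a grid plane within distance 2 of $q$. Since $s > 1/2$, there are at most 8 walls per axis, and at most $8d$ in all.
- A *room* is one of the open regions into which the walls divide $\mathbf{R}^d$.
- A data point is *remote* if its leaf cell intersects $B$ but its distance from $q$ exceeds $d+1$.

The following lemma is the heart of the proof. It involves neither the flat nor the distribution.

**Lemma 4.1.** *In a canonical sliding-midpoint tree, no room contains more than $8d+1$ remote points.*

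**Proof** Let $P$ be any set of two or more remote points in one room, and let $v$ be the lowest common ancestor of their leaves. We make two observations.

(1) *The initial hyperplane of $v$ is a grid plane.* The cell of $v$ contains a remote point and a point of $B$. These are more than $d$ apart, so the cell has a side longer than 1. The longest side of its enclosure therefore has one of the lengths $2s, 4s, 8s, \ldots$, and its endpoints are multiples of that length. Hence its midpoint is a multiple of $s$.

(2) *The splitting hyperplane of $v$ meets $B$ and is not a grid plane.* Both children hold remote points, so both of their cells meet $B$. By convexity, so does the hyperplane between them. If it were a grid plane it would be a wall, and a wall cannot separate points of the same room.

It follows that the hyperplane slid. Thus exactly one point of $P$ goes to the leaf behind it, and the rest go to the child $v'$ ahead. Consider the last grid plane that the moving hyperplane occupied, possibly its initial position. This plane is within distance $s \le 1$ of the final position, which meets $B$, so it is a wall. The wall meets the cell of $v$, because it lies between the initial and final positions. It misses the cell of $v'$, because it lies strictly behind the final position.

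Now start with all the remote points of the room and repeat this step, dropping one point each time, until only one is left. Each step after the first takes place in the subtree of the preceding $v'$, whose cell misses all the walls found so far. So every step finds a new wall, and there are at most $8d$ steps. □

Next we sum over the rooms. Let $M = 8d + (8d+1)f_k(8d)$. Since
$$f_k(8d) \;\le\; \sum_{j=0}^{k} \frac{(8d)^j}{j!} \;\le\; e^8 d^k,$$
we have $M = O(d^{k+1})$ with an absolute constant.

**Lemma 4.2.** *Suppose that $S$ lies on a $k$-flat and that no two of its points agree in any coordinate. Then, for any $q$ and any $r>0$, the ball $B(q,r)$ intersects at most $|S \cap B(q,(d+1)r)| + M$ leaf cells of the canonical sliding-midpoint tree.*

**Proof** The construction of the tree commutes with scaling, so we may take $r=1$. Each leaf stores its own data point, so it suffices to show that at most $M$ points are remote. At most $8d$ data points lie on walls. The others lie in rooms that meet the flat. The walls cut the flat along at most $8d$ hyperplanes, so there are at most $f_k(8d)$ such rooms. By Lemma 4.1, each contains at most $8d+1$ remote points. □

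**Theorem 4.1.** *Let $S$ be sampled independently from a $k$-flat $F$ in general position, with bounded density and scaled as above. Let $T$ be its canonical sliding-midpoint tree. Then a unit ball centered at any fixed $q \in F$ intersects, in expectation, at most*
$$\rho\,(d+1)^k + M \;=\; O(d^{k+1})$$
*leaf cells of $T$. The implied constant depends only on $\rho$.*

**Proof** The expected number of data points in $B(q,d+1)$ is at most $nc_2V(d+1)^k = \rho(d+1)^k$. This is at most $e\rho\, d^k$, because $k \le d$. Apply Lemma 4.2 with $r=1$. □

This proves the main theorem of [MM01], with a factor of $d$ to spare.

The proof also covers leaves that hold several points: designate one point in each leaf, and allow only designated points to be remote. General position was used only to ensure that no wall contains two data points. If the root cell is fixed in advance, this holds with probability 1 for every flat that is not contained in a grid plane.

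Because Lemma 4.2 is deterministic, its radius may depend on the data. This lets us treat the nearest neighbor ball itself. Priority search [AMN$^+$98] visits leaves in order of distance from $q$, and stops when this distance exceeds that of the best point seen. It therefore visits only leaves that intersect this ball.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, the nearest neighbor ball of any fixed $q \in K$ intersects, in expectation, at most $\rho(d+1)^k + M = O(d^{k+1})$ leaf cells of $T$.*

**Proof** Let $\lambda = d+1$, and let $\mu(t)$ be the probability that a sampled point lies in $B(q,t)$. Since $K$ is convex, shrinking toward $q$ by the factor $\lambda$ maps $K \cap B(q,\lambda t)$ into $K \cap B(q,t)$. Hence $\mu(\lambda t) \le \rho\lambda^k\mu(t)$.

We now use a standard leave-one-out argument (see, e.g., the proof of Theorem 2 in [BD26]). Let the data points be $p_1,\ldots,p_n$, where we may assume $n \ge 2$. Let $r$ be the distance from $q$ to $S$, and $r_j$ its distance to $S \setminus \{p_j\}$. Then $r \le r_j$, and $r_j$ is independent of $p_j$, so
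$$E\,|S \cap B(q,\lambda r)| \;\le\; \sum_{j} E\,\mu(\lambda r_j) \;\le\; \rho\lambda^k \sum_{j} E\,\mu(r_j).$$
Here $E\,\mu(r_j)$ is the probability that $p_j$ is nearest to $q$. Ties have probability 0, so the last sum is 1. Since $r>0$ with probability 1, Lemma 4.2 completes the proof. □

## 5 Points Clustered on Nearly Axis-Aligned Flats

We finally show that, for fixed $k$, the exponent in Theorem 4.1 is the best possible. The example places a nearly axis-aligned flat close to the center of the root cell. It concerns one specially placed ball, and gives no lower bound for the average over query points. In this section the origin is the center of the root cell.

**Theorem 5.1.** *For $1 \le k < d$, there are a $k$-flat $F$ in general position and a point $q \in F$ with the following property. For sufficiently large $n$, sample $n$ points independently and uniformly from a hypercube in $F$ with center $q$ and volume $nV$. Build the canonical sliding-midpoint tree, with one point per leaf, from a bounding hypercube centered at the origin. Then the expected number of leaf cells that intersect $B(q,1)$ is at least $\frac12 f_{k+1}(d-k)$. For fixed $k$ this is $\Omega(d^{k+1})$.*

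**Proof** Let $D = d-k$. Choose affine functions $\ell_1,\ldots,\ell_D$ on $\mathbf{R}^k$ whose zero sets are hyperplanes in general position. Choose a cube $Q$, centered at the origin, that meets every open region of their arrangement. Rescale the functions so that $|\ell_j| \le 1/(2d)$ on $Q$. For $\tau>0$, put
$$\phi(y) = (\ell_1(y),\ldots,\ell_D(y),\tau y), \qquad F = \phi(\mathbf{R}^k), \qquad q = \phi(0).$$
No coordinate is constant on $F$. Call the data points in $\phi(Q)$ *central*.

Suppose that $n$ is large enough for the sampling region to contain $\phi(Q)$. For each region $R$ of the arrangement, the number of data points in $\phi(R \cap Q)$ is binomial, with mean at least $\tau^k\,\mathrm{vol}(R\cap Q)/V$. Also, $V$ is bounded above independently of $\tau$. By Chebyshev's inequality we can fix $\tau$, independently of $n$, so that with probability at least $1/2$ all these numbers exceed $d$. Assume that this happens.

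A child that is not a leaf lies on one side of its parent's initial hyperplane. By induction, the cell of an internal node at depth $i<D$ lies on one side of each of $x_1=0,\ldots,x_i=0$ and spans the root cell in the other coordinates, and its initial hyperplane is $x_{i+1}=0$.

Fix $i<D$ and one of the $f_k(i)$ patterns of nonzero signs taken by $(\ell_1,\ldots,\ell_i)$. More than $d$ central points have this pattern in their first $i$ coordinates. They descend together to depth $i$, except that each split may remove one of them by sliding. At least two remain, so they reach an internal node $v$. Different patterns give different nodes.

Let $u$ be a central point held by $v$. A slide cannot pass $u$, so the splitting hyperplane of $v$ is $x_{i+1}=z$ with $|z| \le |u_{i+1}|$. The point $(u_1,\ldots,u_i,z,0,\ldots,0)$ lies in the cells of both children. It differs from $q$ by at most $1/d$ in each coordinate, so it also lies in $B(q,1)$.

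The nodes whose cells meet $B(q,1)$ form a subtree, whose leaves are the leaf cells being counted. We have found $\sum_{i<D} f_k(i)$ nodes with two children in this subtree. By Pascal's identity, it has at least
$$1 + \sum_{i=0}^{D-1} f_k(i) \;=\; f_{k+1}(D)$$
leaves. This happens with probability at least $1/2$, which proves the theorem. □
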